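# Single-index dispersion functions with an arbitrary bounded link: root-n estimation for almost every index in dimension three or more

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Keilegom and Wang proved asymptotic normality for the parametric part of a semiparametric dispersion function, assuming a smooth link and a well-behaved estimator of it. We remove these assumptions for dispersion functions of the partially linear single-index type, which include both of their examples. We work with bounded nondegenerate covariates, a bounded density on a convex set for those in the index, standard moment conditions, and an $o_P(n^{-1/4})$ estimator of the regression function.

Our estimator is root-$n$ asymptotically normal for every positive, bounded, nonconstant measurable link, provided that the polynomial moments of the design along the true index have one square integrable derivative, with norms growing at most exponentially in the degree. If the index contains at least three covariates, this holds for almost every index vector, however irregular the density. With four or more, and slightly stronger moment and rate conditions, the estimator attains the conditional moment efficiency bound for almost every index vector. It then estimates the index faster than root-$n$ whenever the link has no locally square integrable derivative. The order one in the design condition is sharp: at any lower order no polynomial rate for the index can be guaranteed. All limits are taken at a fixed distribution.

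**Key words:** Dispersion function; Efficiency bound; Heteroscedasticity; Nonsmooth link; Projection theorem; Single-index model.

## 1 Introduction

Covariates often affect the spread of a response as well as its location, and this effect can be the object of the analysis. Van Keilegom and Wang (2008), henceforth VKW, studied it in the model

$$Y=m_0(X)+\sigma(X,\beta_0,g_0)\varepsilon, \tag{1.1}$$

where $\beta_0$ is a vector and $g_0$ is an unknown function. Their main result, Theorem 3.1, gives a Bahadur representation and a normal limit for an estimator of $\beta_0$. It requires $g_0$ to be continuously differentiable. It also imposes rate, entropy and expansion conditions, numbered (A1)–(A4), on estimators of $g_0$ and $g_0'$. For the single-index model these are verified with a kernel of order at least three.

Related work on index models for the variance, such as Xia, Tong and Li (2002), Lian, Liang and Carroll (2015) and Ma and Zhu (2019), also assumes a smooth link. Aronow and Lopatto (2026) allow a rough design and a rough mean, but their variance is constant.

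The root-$n$ results known to us for index models have one of two limitations. Some assume a smooth link (Powell, Stock and Stoker, 1989; Ichimura, 1993; Hristache, Juditsky and Spokoiny, 2001). Others avoid estimating the link, but need a linearity condition on the design (Li and Duan, 1989) or a known design distribution (Na and Kolar, 2021). Hall and Li (1993) showed that linearity holds approximately for most directions when the dimension grows. For monotone links without smoothness, Balabdaoui, Durot and Jankowski (2019) obtained the rate $n^{-1/3}$. When the argument of the unknown function is observed, smoothness of that function can be traded against smoothness of the design (Donald and Newey, 1994), but one cannot give up both (Robins and Ritov, 1997).

We show that for almost every index one can give up both. We treat the structure

$$\sigma^\kappa(X,\beta_0,g_0)=\exp(\gamma_0^TW)\,g_0(V_1+\theta_0^T\tilde V), \tag{1.2}$$

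where $X=(W,V)$, $V=(V_1,\tilde V)\in\mathbb R^d$, $\beta_0=(\gamma_0,\theta_0)$ and $\kappa\in\{1,2\}$. Under the boundedness, nondegeneracy and moment conditions of Section 3.1, and with $m_0$ estimated at rate $o_P(n^{-1/4})$, we prove the following.

1. Asymptotic normality holds for every positive, bounded, nonconstant measurable $g_0$, under a first-order smoothness condition on the design in the direction $\theta_0$ only. For links with one square integrable derivative, that condition is not needed (Theorem 3.1).
2. The asymptotic variance can be brought arbitrarily close to the conditional moment efficiency bound, and equals it under slightly stronger conditions (Theorem 3.2). The efficient choice of criterion function is left open in Section 7 of VKW.
3. The design condition fails only for a set of $\theta_0$ of zero two-dimensional Hausdorff measure. For $d\ge3$ this is a Lebesgue null set (Theorem 3.3).
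4. If the order of smoothness in that condition is lowered by any amount, no polynomial rate for $\theta_0$ can be guaranteed (Theorem 3.5).

We do not cover all structures allowed by VKW, nor their median absolute deviation model.

Section 2 defines the estimator and Section 3 states the results. Section 4 returns to the two examples of VKW, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 Estimation of a semiparametric dispersion function

### 2.1 The model

We observe $n$ i.i.d. copies of $(X,Y)$ from (1.1)–(1.2), in one of two settings:

- *Mean regression* ($\kappa=2$): $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)=1$.
- *Median regression* ($\kappa=1$): $\operatorname{med}(\varepsilon|X)=0$ and $E(|\varepsilon|\,|X)=1$.

The error need not be independent of $X$. Either $W$ or $\tilde V$ may be absent. Put

$$U_\theta=u_\theta(V)=V_1+\theta^T\tilde V,\qquad U=U_{\theta_0},\qquad Z=|Y-m_0(X)|^\kappa,\qquad \bar Z=Ze^{-\gamma_0^TW}.$$

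In both settings

$$E(\bar Z|X)=g_0(U). \tag{2.1}$$

### 2.2 A motivating example

Suppose that $W$ is absent. For any bounded $b$, the function

$$\theta\mapsto E\big[Z\{b(V)-E(b(V)|U_\theta)\}\big]$$

vanishes at $\theta_0$. Equations of this kind appear in Ma and Zhu (2012). Here $\theta$ enters only through the design, so differentiability in $\theta$ need not come from $g_0$.

It need not come from smoothness of the density either. Conditional expectations given $U_\theta$ are ratios of integrals of the form

$$\mathcal R_\theta F(u)=\int F(u-\theta^T\tilde v,\tilde v)\,d\tilde v .$$

Writing $\mathcal F$ for the Fourier transform, we have $\mathcal F\mathcal R_\theta F(\xi)=\mathcal FF(\xi,\xi\theta)$. Hence

$$\iint|\xi|^{d-1}|\mathcal F\mathcal R_\theta F(\xi)|^2\,d\xi\,d\theta=\int|\mathcal FF|^2 .$$

So for almost every $\theta$, the projection of a bounded compactly supported $F$ has $(d-1)/2$ derivatives in $L_2$.

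The difficulty is that exceptional directions can lie arbitrarily close to $\theta_0$. We show that they have no effect when the bandwidth is at least of the order of $|\theta-\theta_0|$. As this distance is unknown, we use all dyadic bandwidths at once.

### 2.3 Estimation of the dispersion parameter

Split the sample into two halves. Let $\hat m_i$ be the value at $X_i$ of an estimator of $m_0$ computed from the half not containing $i$, and let $\hat Z_i=|Y_i-\hat m_i|^\kappa$.

Let $K$ be a real even Schwartz function with $\mathcal FK(0)=1$, $|\mathcal FK|\le1$ and $\mathcal FK$ supported in $[-1,1]$. Put $K_h=K(\cdot/h)/h$. Let $\chi(v)\ge0$ be a known bounded weight; $\chi\equiv1$ is allowed. As instruments we use all monomials,

$$a(x)=\big(x^\alpha/\sqrt{\alpha!}\big)_\alpha\in\mathbb H=\ell_2 .$$

Since $\langle a(x),a(x')\rangle=\exp(x^Tx')$, all computations below reduce to finite matrices. Define

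$$\hat k_{ij}(\beta,h)=\chi(V_i)\chi(V_j)\big(\hat Z_ie^{-\gamma^TW_i}-\hat Z_je^{-\gamma^TW_j}\big)\{a(X_i)-a(X_j)\}K_h(U_{\theta i}-U_{\theta j}),$$

$$\Psi_n(\beta,h)=\frac1{2n(n-1)}\sum_{i\ne j}\hat k_{ij}(\beta,h).$$

Let $B$ be a compact set containing $\beta_0$, and let $\mathcal H_n=\{2^{-j}:j\ge0\}\cap[n^{-1/2},1]$. The preliminary estimator is

$$\tilde\beta=\operatorname*{argmin}_{\beta\in B}Q_n(\beta),\qquad Q_n(\beta)=\max_{h\in\mathcal H_n}|\Psi_n(\beta,h)|/h .$$

Put $h_*=n^{-1/5}$. Let $\hat\Lambda$ have columns $\{\Psi_n(\tilde\beta+h_*e_l,h_*)-\Psi_n(\tilde\beta,h_*)\}/h_*$, where the $e_l$ are the coordinate vectors. Let

$$\hat\Sigma=\frac1n\sum_i\hat\phi_i\otimes\hat\phi_i,\qquad \hat\phi_i=\frac1{n-1}\sum_{j\ne i}\hat k_{ij}(\tilde\beta,h_*).$$

Write $\Gamma(\Lambda,\Sigma,\lambda)=\{\Lambda^*(\Sigma+\lambda)^{-1}\Lambda\}^{-1}\Lambda^*(\Sigma+\lambda)^{-1}$. For a bandwidth $h_n$ and a ridge parameter $\lambda_n$, the final estimator is

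$$\hat\beta=\tilde\beta-\hat\Gamma\,\Psi_n(\tilde\beta,h_n),\qquad\hat\Gamma=\Gamma(\hat\Lambda,\hat\Sigma,\lambda_n),$$

with $\hat\Gamma=0$ if $\hat\Lambda$ is not injective.

Kernel-weighted pairwise differences are standard (Ahn and Powell, 1993), and Li and Patilea (2017) use a related contrast for smooth single-index models. The ridge weighting follows Carrasco and Florens (2000). Linking the bandwidth to the accuracy of the index resembles the iteration of Hristache, Juditsky and Spokoiny (2001).

## 3 Asymptotic results

### 3.1 Notations and assumptions

For a function $b$ of $X$ with values in $\mathbb R$ or $\mathbb H$, let

$$\rho_b^\theta(u)=f_{U_\theta}(u)\,E\{\chi(V)b(X)|U_\theta=u\},\qquad\rho_b=\rho_b^{\theta_0},$$

where $f_{U_\theta}$ is the density of $U_\theta$. The Sobolev space $H^\nu$ has squared norm $\|\rho\|_\nu^2=\int(1+|\xi|^{2\nu})|\mathcal F\rho|^2$. Put $\Delta_i=\hat m_i-m_0(X_i)$, $\delta_n^2=n^{-1}\sum_i\Delta_i^2$ and $\tau^2(X)=\operatorname{Var}(\bar Z|X)$.

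**Assumption on the link**

(A) $g_0$ is measurable, positive and bounded. If $d\ge2$, then $g_0(U)$ is not a.s. constant.

**Assumption on the estimator $\hat m$**

(B) $\max_i|\Delta_i|=O_P(1)$ and $\delta_n=o_P(n^{-1/4})$.

**Other assumptions**

(C1) $X$ is bounded. The vector $V$ has a bounded density $f_V$ that vanishes outside a bounded open convex set $\mathcal O$. On each compact subset of $\mathcal O$, the functions $f_V$, $\chi$ and the least eigenvalue of $\operatorname{Cov}(W|V=v)$ are bounded away from zero.

(C2) $\tau^2$ is bounded and bounded away from zero. If $\kappa=1$, then $Y$ has a uniformly bounded conditional density given $X$.

(D$_\nu$) For some $L<\infty$, we have $\|\rho_{x^\alpha}\|_\nu\le L^{|\alpha|+1}$ for all monomials $x^\alpha$.

**Remark 3.1.** Assumption (B) follows from condition (B1) of VKW, applied to the half samples. Their conditions (A1)–(A4), (B2) and (B3) are not used. Identifiability and the rank condition, which they assume, are proved below from (A) and (C1).

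Let $I$ be the open interval $u_{\theta_0}(\mathcal O)$, and define

$$A=\chi(V)\{a(X)\rho_1(U)-\rho_a(U)\},\qquad\phi=\{\bar Z-g_0(U)\}A,\qquad\Sigma=E(\phi\otimes\phi).$$

Put $S_{b,b'}=\rho_{bb'}\rho_1-\rho_b\rho_{b'}$, so that $S_{a,b}(u)=f_U(u)E(bA|U=u)$.

For a vector $c=(c_1,c_2)$ partitioned like $\beta$, we always write $t=c_1^Tw$ and $s=c_2^T\tilde v$. Under (D$_1$), define the linear map $\Lambda$ by

$$\Lambda c=\int g_0(u)\{S_{a,s}'(u)-S_{a,t}(u)\}\,du. \tag{3.1}$$

If $g_0\in H^1(I)$, define it by

$$\Lambda c=-E(A\,D^Tc),\qquad D=\big(g_0(U)W,\ g_0'(U)\tilde V\big). \tag{3.2}$$

When both definitions apply they agree, by integration by parts, because $S_{a,s}\in H^1$ vanishes outside $I$.

### 3.2 Asymptotic normality and efficiency

**Theorem 3.1** *Assume (A), (B), (C1) and (C2). Assume also that (D$_1$) holds or that $g_0\in H^1(I)$. Take $h_n=n^{-1/2}$ and a fixed $\lambda_n=\lambda>0$, and put $\Gamma_\lambda=\Gamma(\Lambda,\Sigma,\lambda)$. Then $\Lambda$ is injective,*

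$$\hat\beta-\beta_0=-\frac1n\sum_{i=1}^n\Gamma_\lambda\phi(X_i,Y_i)+o_P(n^{-1/2}),$$

*and $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Omega_\lambda)$. The matrix $\Omega_\lambda=\Gamma_\lambda\Sigma\Gamma_\lambda^*$ is nonsingular, and $\hat\Gamma\hat\Sigma\hat\Gamma^*$ estimates it consistently.*

For a square integrable vector $G=G(X)$, put

$$G_\perp=G-\frac{E(G\tau^{-2}|U)}{E(\tau^{-2}|U)},\qquad\mathcal I(G)=E(\tau^{-2}G_\perp G_\perp^T).$$

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the limit $\Omega_*=\lim_{\lambda\downarrow0}\Omega_\lambda$ exists.*

*(i) If $g_0\in H^1(I)$, then $\Omega_*=\mathcal I(D)^{-1}$.*

*(ii) If $d=1$ or $g_0\notin H^1_{\rm loc}(I)$, then $\Omega_*$ has $\gamma$-block $\mathcal I(g_0(U)W)^{-1}$ and all its other entries are zero.*

*(iii) Assume in addition that (D$_\nu$) holds for some $\nu>1$, that $EZ^{q}<\infty$ for some $q>2$, and that $\delta_n^2=O_P(n^{-1/2}/\log n)$. With $h_n=n^{-1/2}\log n$ and $\lambda_n=1/\log n$,*

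$$n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Omega_*).$$

**Remark 3.2.** The matrix $\mathcal I(D)^{-1}$ is the efficiency bound of Chamberlain (1992) for the restriction (2.1). This bound does not use information that a restricted model for $m_0$ may carry. When (ii) and (iii) both apply, $\hat\theta-\theta_0=o_P(n^{-1/2})$, and $\hat\gamma$ attains the bound for known $\theta_0$. The estimator is the same in cases (i) and (ii).

### 3.3 The design condition

Condition (D$_\nu$) involves only $\theta_0$, $\chi$ and the law of $X$. The next result adapts the Fourier argument of Falconer (1982) and Peres and Schlag (2000) for projections of measures.

**Theorem 3.3** *Assume (C1), and let $d\ge2$ and $\nu>0$. The set of $\theta_0\in\mathbb R^{d-1}$ at which (D$_\nu$) fails has zero $2\nu$-dimensional Hausdorff measure.*

Taking $\nu=1$ and $\nu=3/2$ gives the following.

**Corollary 3.4** *Fix $\chi$ and a law of $X$ satisfying (C1), with $d\ge3$. There is a Lebesgue null set, depending on nothing else, such that for every $\theta_0$ outside it the conclusion of Theorem 3.1 holds under (A), (B) and (C2) alone. If $d\ge4$, the same is true of Theorem 3.2(iii), under its conditions on $Z$ and $\delta_n$.*

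Our last theorem shows that the order one in (D$_1$) cannot be lowered. It also shows that the null set cannot be removed.

**Theorem 3.5** *Let $d\ge2$, $\kappa=2$, $\chi\equiv1$ and $m_0\equiv0$. Let $W$ be absent and let $B$ be the closed unit ball. Fix $\nu\in(0,1)$ and $r>0$. For every sequence of estimators $\hat\theta_n$ there is a distribution satisfying (A), (C1), (C2) and (D$_\nu$) under which $n^r(\hat\theta_n-\theta_0)$ is not bounded in probability.*

## 4 Examples

### 4.1 Single-index mean regression model

The first example of VKW is

$$Y=r_0(\alpha_0^TV)+g_0^{1/2}(V_1+\theta_0^T\tilde V)\varepsilon .$$

For $d\ge3$ and almost every $\theta_0$, Corollary 3.4 allows $g_0$ to be a step function or nowhere continuous. At the same time $f_V$ may be proportional to $1+1_G$ on a ball, with $G$ any Borel set.

For smooth links, the estimator of VKW uses the instrument $g_0'(U)g_0^{-2}(U)\{\tilde V-E(\tilde V|U)\}$. This attains $\mathcal I(D)^{-1}$ when the conditional kurtosis is constant, but not in general. Theorem 3.2 needs neither a model nor smoothness for the kurtosis.

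When $W$ is absent, our proofs do not use positivity of $g_0$ or of $Z$. Taking $\hat Z=Z=Y$, Theorems 3.1 and 3.2 and Corollary 3.4 therefore also hold for the ordinary single-index model $E(Y|V)=g_0(U)$.

### 4.2 Partially linear median regression model

The second example of VKW is (1.2) with $\kappa=1$ and $d=1$, our $g_0$ being the exponential of theirs. There is no index to vary, so (D$_\nu$) is a real restriction. It holds with $\nu=2$ and $\chi(v)=v^2(1-v)^2$ if $\mathcal O=(0,1)$ and the conditional density of $V$ given $W$ is bounded in $C^2[0,1]$. For links in $H^1(I)$, Theorem 3.1 needs no smoothness of the design. In either case no linear expansion of the median estimator is required.

## 5 Discussion

Several questions remain open.

For $d=2$, almost every direction gains only half a derivative. We do not know whether Corollary 3.4 extends to this case. Theorem 3.5 does not decide the matter, since its distributions may have exceptional indices. For $d=3$ we approach the efficiency bound but have not shown that it is attained.

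Our argument relies on the linearity of (2.1) in $g_0$, which fails for the median absolute deviation.

Finally, the limits are not uniform over links and designs. We have not studied finite sample behaviour or the numerical minimization of $Q_n$.

## Appendix: Proofs

Throughout, $C$ denotes a constant that may change between lines, and $P_n$ is the empirical mean. By (C1), the densities $f_{U_\theta}$ are uniformly bounded. We extend $g_0$ to a bounded compactly supported function on $\mathbb R$, belonging to $H^1$ if $g_0\in H^1(I)$.

For $0\le h\le1$, with no convolution when $h=0$, put

$$T_{\theta,h}b=(K_h*\rho_b^\theta)(U_\theta),\qquad A_{\theta,h}=\chi\{a\,T_{\theta,h}1-T_{\theta,h}a\},$$

$$\mu_\gamma=g_0(U)e^{(\gamma_0-\gamma)^TW},\qquad\Psi(\beta,h)=E(\mu_\gamma A_{\theta,h}).$$

Let $k_{ij}$ and $\Psi_n^0$ be $\hat k_{ij}$ and $\Psi_n$ with $Z_i$ in place of $\hat Z_i$. Then $E\Psi_n^0=\Psi$ for $h>0$. The lemmas are under the assumptions of Theorem 3.1.

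**Lemma A.1**

*(a) For bounded $b$, the maps $\theta\mapsto\rho_b^\theta\in L_2(\mathbb R)$ and $(\theta,h)\mapsto T_{\theta,h}b\in L_2(P)$ are continuous.*

*(b) For $\psi(X)\in L_2(P)$, we have $E(\psi A_{\theta,0})=0$ if and only if $\psi$ is a.s. a function of $U_\theta$.*

*(c) $\Psi$ is continuous on $B\times[0,1]$, and $\Psi(\beta,0)=0$ if and only if $\beta=\beta_0$.*

*Proof.* (a) We have $\rho_b^\theta=\mathcal R_\theta F_b$, where $F_b(v)=\chi(v)f_V(v)E(b|V=v)$. The maps $F\mapsto\mathcal R_\theta F$ and $F\mapsto(K_h*\mathcal R_\theta F)(U_\theta)$ are bounded on $L_2$ of a ball, uniformly in $\theta$ and $h$. Continuity is clear for continuous compactly supported $F$, and extends by density.

(b) Since $E\{\psi\chi\rho_a^\theta(U_\theta)\}=\int\rho_\psi^\theta\rho_a^\theta=E\{\chi a\rho_\psi^\theta(U_\theta)\}$,

$$E(\psi A_{\theta,0})=E\big[\chi\,a\,\{\psi\rho_1^\theta(U_\theta)-\rho_\psi^\theta(U_\theta)\}\big].$$

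Polynomials are dense in $L_2$ of the law of $X$, and $\chi$ and $\rho_1^\theta(U_\theta)$ are a.s. positive. So the expectation vanishes exactly when $\psi=(\rho_\psi^\theta/\rho_1^\theta)(U_\theta)$, that is, when $\psi$ is a function of $U_\theta$.

(c) Continuity follows from (a). By (b), $\Psi(\beta,0)=0$ means that $\mu_\gamma$ is a function of $U_\theta$, which is true at $\beta_0$.

Conversely, suppose it is true at $\beta$. Conditioning on $V$ and using (C1) gives $\gamma=\gamma_0$. The distributional derivative of $g_0\circ u_{\theta_0}$ on $\mathcal O$ then vanishes along every vector orthogonal to $(1,\theta_0)$ or to $(1,\theta)$. If $\theta\ne\theta_0$, these vectors span $\mathbb R^d$, so $g_0(U)$ is constant. This contradicts (A). ∎

**Lemma A.2** *For each $M$, as $h\to0$,*

$$\sup_{|c|\le M}|\Psi(\beta_0+hc,h)-h\Lambda c|=o(h).$$

*Under (D$_\nu$) with $1<\nu\le2$, the left side is $O(h^\nu)$.*

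*Proof.* Let $\theta=\theta_0+hc_2$, so that $U_\theta=U+hs$.

Suppose first that (D$_1$) holds. Since $\|K^{(k)}\|_\infty\le1$ for all $k$, the Taylor series of $K$ converges uniformly for bounded increments. For $b\in\{1,a\}$ this gives

$$T_{\theta,h}b=\sum_{j,l\ge0}\frac{(-1)^ls^j}{j!\,l!}\,h^{j+l}(K_h*\rho_{bs^l})^{(j+l)}(U).$$

Let $\omega(\rho,h)$ be the $L_2(d\xi)$ norm of $\min(|h\xi|,|h\xi|^2)\mathcal F\rho(\xi)$. We have $|1-\mathcal FK(\xi)|\le C\min(1,\xi^2)$, and $\mathcal FK$ is supported in $[-1,1]$. By Plancherel's identity, each of

$$K_h*\rho-\rho,\qquad h(K_h*\rho-\rho)',\qquad h^k(K_h*\rho)^{(k)}\quad(k\ge2)$$

has $L_2$ norm at most $C\omega(\rho,h)$, with $C$ independent of $k$. Therefore

$$\big\|T_{\theta,h}b-\rho_b(U)-h\{s\rho_b'(U)-\rho_{bs}'(U)\}\big\|_{L_2(P)}\le C\sum_{l\ge0}\frac{\omega(\rho_{bs^l},h)}{l!}. \tag{A.1}$$

Expand $s^l$ into monomials. Since $\sum_\alpha L^{2|\alpha|}/\alpha!<\infty$, condition (D$_\nu$) gives $\|\rho_{bs^l}\|_\nu\le C^{l+1}$ for $|c|\le M$. For $1\le\nu\le2$ we have $\omega(\rho,h)\le h^\nu\|\rho\|_\nu$, so (A.1) is $O(h^\nu)$.

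For $\nu=1$, dominated convergence in $\xi$ gives $\omega(\rho_{bs^l},h)=o(h)$ for each $l$. This is uniform in $c$, because $s^l$ involves finitely many monomials. Dominated convergence in $l$ then shows that (A.1) is $o(h)$. Up to these errors,

$$A_{\theta,h}=A+h\chi\{as\rho_1'(U)-a\rho_s'(U)-s\rho_a'(U)+\rho_{as}'(U)\}.$$

Multiply by $\mu_\gamma=g_0(U)\{1-ht+O(h^2)\}$ and take expectations. The constant term vanishes. The coefficient of $h$ is

$$\int g_0\{\rho_{as}\rho_1'-\rho_a\rho_s'-\rho_s\rho_a'+\rho_1\rho_{as}'-S_{a,t}\}=\Lambda c .$$

Suppose next that $g_0\in H^1$. The pair $(U,\tilde V)$ has a bounded density with bounded support. By continuity of translations in $L_2(\mathbb R)$,

$$\mu_\gamma=g_0(U_\theta)-hD^Tc+o(h)\quad\text{in }L_2(P),$$

uniformly in $|c|\le M$. By Lemma A.1(a), it remains to show that $E\{g_0(U_\theta)A_{\theta,h}\}=o(h)$. This expectation divided by $h$ equals

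$$\iint K(z)\,\frac{g_0(u)-g_0(u-hz)}h\,\rho_a^\theta(u)\rho_1^\theta(u-hz)\,du\,dz .$$

The difference quotient tends to $zg_0'$ in $L_2(du)$ and has norm at most $|z|\|g_0'\|_{L_2}$. The functions $\rho^\theta$ are uniformly bounded and $L_2$-continuous in $\theta$. As $(\theta,h)\to(\theta_0,0)$, the integral therefore tends to $\int zK(z)dz\int g_0'\rho_a\rho_1=0$. ∎

**Lemma A.3** *The map $\Lambda$ is injective.*

*Proof.* Let $\Lambda c=0$. If $g_0\in H^1(I)$, then $D^Tc$ is a function of $U$ by Lemma A.1(b). Conditioning on $V$ gives $c_1=0$. If $d\ge2$, then $g_0'(U)\ne0$ with positive probability and $\tilde V$ has a density given $U$, so $c_2=0$.

Now assume (D$_1$). We first note that $S_{b,b}>0$ on $I$ for every nonzero linear function $b$ of $(w,\tilde v)$. Indeed, $S_{b,b}=\rho_1\min_z\rho_{(b-z)^2}$. Apply (C1) on a small box in the coordinates $(u,\tilde v)$, using the variation of $W$ given $V$ if $b$ involves $w$, and that of $\tilde v$ otherwise. This bounds $S_{b,b}$ away from zero a.e. near any point of $I$, and $S_{b,b}$ is continuous.

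If $c_2=0$, pairing $\Lambda c$ with the polynomial $t$ gives $\int g_0S_{t,t}=0$, so $c_1=0$.

Suppose $c_2\ne0$. Pair $\Lambda c$ with $p(u)b$, where $p$ is a polynomial and $b\in\{s,t\}$. This gives

$$\int g_0\{(pS_{b,s})'-pS_{b,t}\}=0,$$

and the identity extends by density to $p\in H^1(I)$. Take $b=s$ and $p=\varphi/S_{s,s}$ with $\varphi\in C_c^\infty(I)$. It follows that $g_0$ has the locally bounded weak derivative $-g_0S_{s,t}/S_{s,s}$.

Taking $b=t$ and $p=\varphi$ now gives $S_{t,t}S_{s,s}=S_{s,t}^2$ on $I$. By the positivity noted above, $c_1=0$. Then $g_0'=0$, contradicting (A). ∎

**Lemma A.4** *Fix $M$ and let $n^{-1/2}\le h\le1$. Put*

$$G_h(c)=(\Psi_n^0-\Psi)(\beta_0+hc,h),\qquad r_n(h)=\sup_{|c|\le M}|(\Psi_n-\Psi_n^0)(\beta_0+hc,h)|,$$

*and $\phi_{\beta,h}=E\{k_{12}(\beta,h)|X_1,Y_1\}$.*

*(a) $E\sup_{|c|\le M}(|G_h(c)|+|\nabla G_h(c)|)\le Cn^{-1/2}$.*

*(b) For each $c$, $G_h(c)=(P_n-E)\phi_{\beta_0+hc,h}+O_P(n^{-1}h^{-1/2})$. Moreover $\phi_{\beta,h}\to\phi$ in $L_2(P)$ as $(\beta,h)\to(\beta_0,0)$.*

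*(c) Every nonrandom convex combination of the $r_n(h)$ is $O_P(\delta_n^2+n^{-1})$.*

*Proof.* (a) A derivative of order $k$ of $k_{12}(\beta_0+hc,h)$ with respect to $c$ has norm at most

$$C(|Z_1|+|Z_2|)\,h^{-1}\sum_{j\le k}\big|K^{(j)}\{(U_{\theta1}-U_{\theta2})/h\}\big| .$$

This bound has second moment at most $C/h$. Its conditional mean given the first observation is at most $C(1+|Z_1|)$. By Hoeffding's decomposition, each derivative of $G_h$ has second moment at most $C(n^{-1}+n^{-2}h^{-1})\le C/n$. Sobolev's inequality on $\{|c|\le M\}$, squared and summed over the coordinates of $\mathbb H$, gives (a).

(b) The first assertion is the same decomposition. The second follows from Lemma A.1(a), the identity $\rho_{g_0b}=g_0\rho_b$, and

$$\phi_{\beta,h}=Ze^{-\gamma^TW}A_{\theta,h}-\chi\{a\,T_{\theta,h}\mu_\gamma-T_{\theta,h}(a\mu_\gamma)\}. \tag{A.2}$$

(c) The slabs $\{|u_\theta-u|\le h\}$ form a Vapnik–Chervonenkis class, so their empirical probabilities have uniform error $O_P(n^{-1/2})$. Hence

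$$\Xi_n=\sup_{\theta,\,u,\,h\ge n^{-1/2}}h^{-1}P_n(|U_\theta-u|\le h)=O_P(1).$$

Write $\Psi_n-\Psi_n^0=n^{-1}\sum_i(\hat Z_i-Z_i)B_i(c,h)$, where $B_i$ depends only on the covariates. As $K$ is a Schwartz function, $B_i$ and each of its derivatives in $c$ are bounded by $C\Xi_n$.

Consider the sum over one half of the sample. Condition on all covariates and on the responses of the other half. The variables $\hat Z_i-Z_i$ are then independent, with means and variances bounded by $C\Delta_i^2$. For $\kappa=2$ this follows by expanding the square. For $\kappa=1$ it follows from $|\hat Z_i-Z_i|\le|\Delta_i|$, the median restriction and the bounded density.

By Sobolev's inequality, the supremum over $c$ of this half of the sum has conditional mean at most $C\Xi_n(\delta_n^2+\delta_nn^{-1/2})$, for every $h$. The conditional Markov inequality gives (c). ∎

**Proof of Theorem 3.1.**

*Step 1: $\tilde\beta-\beta_0=O_P(n^{-1/2})$.* We have $\sum_{h\in\mathcal H_n}h^{-1}\le2n^{1/2}$, so Lemmas A.2 and A.4 give $Q_n(\beta_0)=O_P(1)$. Given $\epsilon>0$, choose $q_0$ with $P\{Q_n(\beta_0)>q_0\}<\epsilon$ for all large $n$.

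By Lemma A.3, there is $M$ such that $|\Lambda c|\ge q_0+3$ for $|c|\ge M/2$. By Lemma A.2, there is then $h_0\le1$ such that

$$|\Psi(\beta,h)|/h\ge q_0+2\qquad\text{if }h\le h_0\text{ and }Mh/2\le|\beta-\beta_0|\le Mh .$$

By Lemma A.4(a) and (c), the sum of $h^{-1}\sup_{|\beta-\beta_0|\le Mh}|\Psi_n-\Psi|(\beta,h)$ over $h\in\mathcal H_n$ with $h\ge Nn^{-1/2}$ is bounded by $o_P(1)$ plus a variable with mean at most $C/N$. Take $N\ge1$ large. With probability at least $1-\epsilon-o(1)$, we then have $Q_n(\beta)\ge q_0+1$ whenever

$$MNn^{-1/2}\le|\beta-\beta_0|\le Mh_0/2 .$$

On $\{\beta\in B:|\beta-\beta_0|\ge Mh_0/2\}$, Lemma A.1(c) provides one fixed dyadic $h$ with $|\Psi(\beta,h)|/h\ge q_0+2$. For this $h$, Lemma A.4 gives $\sup_B|\Psi_n-\Psi|=o_P(1)$. Thus $|\tilde\beta-\beta_0|\le MNn^{-1/2}$ with probability at least $1-2\epsilon-o(1)$.

*Step 2: consistency of $\hat\Lambda$ and $\hat\Sigma$.* Lemmas A.2 and A.4 with $M=2$ give

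$$\|\hat\Lambda-\Lambda\|=o(1)+O_P(n^{-1/2}/h_*). \tag{A.3}$$

In $\hat\phi_i$, replace $\hat Z$ by $Z$, then $\tilde\beta$ by $\beta_0$, and then the average over $j$ by its conditional mean. By (B), $n^{-1}\sum_i(\hat Z_i-Z_i)^2=O_P(\delta_n^2)$. The three changes therefore have root mean square size $O_P(\delta_n/h_*)$, $O_P(n^{-1/2}h_*^{-2})$ and $O_P\{(nh_*)^{-1/2}\}$. Hence

$$\frac1n\sum_i|\hat\phi_i-\phi_{\beta_0,h_*}(X_i,Y_i)|^2=O_P(n^{-1/10}). \tag{A.4}$$

Lemma A.4(b) and the law of large numbers for Hilbert–Schmidt operators give $\|\hat\Sigma-\Sigma\|=o_P(1)$. So $\|\hat\Gamma-\Gamma_\lambda\|=o_P(1)$, and the variance estimator is consistent.

*Step 3: the expansion.* By Lemma A.4(b), $G_{h_n}(c)=P_n\phi+o_P(n^{-1/2})$ for each $c$. The gradient bound in Lemma A.4(a) makes this uniform on bounded sets. Since $(\tilde\beta-\beta_0)/h_n=O_P(1)$, Lemmas A.2 and A.4(c) give

$$R_n:=\Psi_n(\tilde\beta,h_n)-\hat\Lambda(\tilde\beta-\beta_0)=P_n\phi+o_P(n^{-1/2}).$$

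With probability tending to one, $\hat\Gamma\hat\Lambda$ is the identity and $\hat\beta-\beta_0=-\hat\Gamma R_n$. The representation and the normal limit follow.

Finally, suppose $e^T\Omega_\lambda e=0$, and put $\eta=\Gamma_\lambda^*e$. Then $\langle\eta,A\rangle=0$ a.s., and so $\langle\eta,S_{a,b}\rangle=0$ for all $b$. By (3.1) or (3.2), $e=\Lambda^*\eta=0$. ∎

**Proof of Theorem 3.2.**

*Step 1: the limit.* Give $L_2(P)$ the equivalent norm $\|\psi\|_\tau^2=E(\tau^2\psi^2)$. For a vector $e$, let $\psi_e$ be the element of least norm in the closure of the affine set

$$\mathcal A_e=\{\langle\eta,A\rangle:\Lambda^*\eta=e\}.$$

It is linear in $e$, so $e^T\Omega_*e=\|\psi_e\|_\tau^2$ defines a symmetric matrix $\Omega_*$.

Let $\lambda_n\to0$, and let $\Sigma_n\ge\Sigma$ with $\|\Sigma_n-\Sigma\|\to0$. The vector $\eta_n=\Gamma(\Lambda,\Sigma_n,\lambda_n)^*e$ minimizes $\langle\eta,(\Sigma_n+\lambda_n)\eta\rangle$ subject to $\Lambda^*\eta=e$. Comparison with each fixed feasible $\eta$ gives

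$$\limsup\big\{\|\langle\eta_n,A\rangle\|_\tau^2+\lambda_n|\eta_n|^2\big\}\le\|\psi_e\|_\tau^2 .$$

By Pythagoras' theorem,

$$\|\langle\eta_n,A\rangle-\psi_e\|_\tau\to0,\qquad\lambda_n|\eta_n|^2\to0. \tag{A.5}$$

Taking $\Sigma_n=\Sigma$ shows that $\Omega_\lambda\to\Omega_*$.

*Step 2: parts (i) and (ii).* By Lemma A.1(b), the functions $\langle\eta,A\rangle$ are dense in $\mathcal N=\{\psi(X)\in L_2(P):E(\psi|U)=0\}$. We use the fact that a dense subspace meets a closed affine subspace of finite codimension in a dense subset of the latter.

In case (i), it follows from (3.2) that $\mathcal A_e$ has closure $\{\psi\in\mathcal N:E(\psi D)=-e\}$. For $\psi\in\mathcal N$, the vector $E(\psi D)$ is the $\tau$-inner product of $\psi$ with $D_\perp/\tau^2$, whose entries lie in $\mathcal N$. Thus $\psi_e=-e^T\mathcal I(D)^{-1}D_\perp/\tau^2$, which proves (i). The same argument with $D=g_0(U)W$ covers $d=1$.

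Now let $d\ge2$ and $g_0\notin H^1_{\rm loc}(I)$, so that (D$_1$) holds. Write $\Lambda=(\Lambda_1,\Lambda_2)$. We claim that the pairs $(\langle\eta,A\rangle,\Lambda_2^*\eta)$ are dense in $\mathcal N\times\mathbb R^{d-1}$.

Let $(\psi,c_2)$ be orthogonal to all of them. Choosing $\langle\eta,a\rangle=p(u)s$ gives

$$\Big|\int g_0\,(pS_{s,s})'\Big|\le C\|p\|_{L_2(I)}$$

for polynomials $p$, and hence for $p\in H^1(I)$. If $c_2\ne0$, taking $p=\varphi/S_{s,s}$ with $\varphi\in C_c^\infty(I)$ shows that $g_0\in H^1_{\rm loc}(I)$. So $c_2=0$, and then $\psi=0$. This proves the claim.

The constraint on $\Lambda_2^*\eta$ therefore disappears on taking the closure of $\mathcal A_e$. That closure is $\{\psi\in\mathcal N:E(\psi g_0(U)W)=-e_\gamma\}$, where $e_\gamma$ is the $\gamma$-part of $e$. Part (ii) follows as in (i).

*Step 3: part (iii).* We may assume $\nu\le2$. Put $g_h=K_h*g_0$. Functions in $H^1$ are Hölder continuous of order $1/2$. So for $b\in\{1,a\}$, both $K_h*\rho_b-\rho_b$ and $K_h*(g_0\rho_b)-g_h\rho_b$ are uniformly $O(h^{1/2})$. By (A.2),

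$$\|\phi_{\beta_0,h}-\{\bar Z-g_h(U)\}A\|_{L_2(P)}=O(h^{1/2}). \tag{A.6}$$

Take

$$\Sigma_n=E\big[\{\bar Z-g_{h_*}(U)\}^2A\otimes A\big]=\Sigma+E\big[(g_0-g_{h_*})^2(U)\,A\otimes A\big].$$

This sequence satisfies the conditions of Step 1. Its empirical version has error $O_P(n^{-1/4}+n^{-(q-2)/8})$, by truncation at $|Z|\le n^{1/8}$. With (A.4) and (A.6), this gives $\|\hat\Sigma-\Sigma_n\|=O_P(n^{-\iota})$ for some $\iota>0$. The $o(1)$ in (A.3) is now $O(h_*^{\nu-1})$, so we may also take $\|\hat\Lambda-\Lambda\|=O_P(n^{-\iota})$.

The matrices $\Lambda^*(\Sigma_n+\lambda_n)^{-1}\Lambda$ have eigenvalues bounded away from zero. The resolvent identity therefore gives

$$\|\hat\Gamma-\Gamma(\Lambda,\Sigma_n,\lambda_n)\|=O_P(\lambda_n^{-3}n^{-\iota})=o_P(1).$$

We now have $(\tilde\beta-\beta_0)/h_n=O_P(1/\log n)$. Lemmas A.2 and A.4, together with (A.6) and $E(A|U)=0$, yield

$$R_n=P_n\big[\{\bar Z-g_{h_n}(U)\}A\big]+O_P(n^{-1/2}/\log n)=O_P(n^{-1/2}).$$

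By (A.5), $|\eta_n|=o(\log^{1/2}n)$. Hence

$$e^T(\hat\beta-\beta_0)=-P_n\big[\{\bar Z-g_{h_n}(U)\}\langle\eta_n,A\rangle\big]+o_P(n^{-1/2}).$$

The summand has mean zero. It converges in $L_2(P)$ to $\{\bar Z-g_0(U)\}\psi_e$, by (A.5) and because $(g_{h_n}-g_0)(U)$ is bounded and tends to zero in probability. The central limit theorem completes the proof. ∎

**Proof of Theorem 3.3.** Let $R\ge1$ bound $|X|$, and put

$$J(\theta)=\sum_\alpha(2R)^{-2|\alpha|}\|\rho_{x^\alpha}^\theta\|_\nu^2 .$$

Condition (D$_\nu$) holds wherever $J$ is finite. Suppose that the Borel set $\{J=\infty\}$ has positive $2\nu$-dimensional Hausdorff measure. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a finite nonzero measure $\mu$ giving mass at most $\varrho^{2\nu}$ to every ball of radius $\varrho$.

Let $\varphi\in C_c^\infty(\mathbb R^d)$ equal one on $\mathcal O$. If $F$ vanishes outside $\mathcal O$, then $F=F\varphi$. The Cauchy–Schwarz inequality gives $|\mathcal FF|^2\le C|\mathcal FF|^2*|\mathcal F\varphi|$. For $y=(y_1,\tilde y)$, the rapid decay of $\mathcal F\varphi$ and a sum over dyadic annuli give

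$$\int|\mathcal F\varphi(\xi-y_1,\xi\theta-\tilde y)|\,d\mu(\theta)\le C(1+|\xi-y_1|)^{-2}|\xi|^{-2\nu}.$$

Consequently

$$\iint|\xi|^{2\nu}|\mathcal FF(\xi,\xi\theta)|^2\,d\xi\,d\mu(\theta)\le C\int|F|^2 .$$

Apply this to $F=F_{x^\alpha}$, which is bounded by $CR^{|\alpha|}$. Since also $\|\rho_{x^\alpha}^\theta\|_{L_2}\le CR^{|\alpha|}$, we obtain $\int J\,d\mu\le C\sum_\alpha4^{-|\alpha|}<\infty$. This is a contradiction. ∎

**Proof of Theorem 3.5.** We use fine random perturbations of the link and the design, in the manner of Robins and Ritov (1997). An intermediate oscillation makes them compatible with (D$_\nu$).

*Step 1: a complete space of models.* For a triple $\pi=(\theta,g,f)$ with $1\le g\le2$ on $[-2,2]$, let $V$ have density $f$, and let

$$Y|V\sim\{2-g(U_\theta)\}N(0,1)+\{g(U_\theta)-1\}N(0,2).$$

This mixture has variance $g(U_\theta)$ and satisfies (C2). The joint density of $(V,Y)$ is linear in the pair $(f,\,f\cdot g\circ u_\theta)$.

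Let $f_*$ be a $C^\infty$ density that is positive exactly on the open unit ball. Put

$$[F]_\theta=\sup_\alpha2^{-|\alpha|}\|\mathcal R_\theta(v^\alpha F)\|_\nu .$$

The functions $2^{-|\alpha|}v^\alpha$ are bounded in every $C^k$ norm on the ball. So for smooth $F$ supported in the closed ball, $[F]_\theta$ is finite and continuous in $\theta$.

Fix $L>[f_*]_0$ and a smooth $g_*$ with values in $(1,2)$ that is nonconstant on $[-1,1]$. Let $\epsilon_*>0$ be smaller than its $L_1[-1,1]$ distance to the constants. Let $\mathcal P_0$ consist of the triples with $g$ and $f$ smooth and

$$|\theta|<1,\quad1<g<2,\quad\|g-g_*\|_{L_1}<\epsilon_*,\quad\sup_{|v|<1}|f/f_*-1|<\tfrac12,\quad[f]_\theta<L,$$

where $f$ vanishes outside the ball. Let $\mathcal P$ be its closure in $\mathbb R^{d-1}\times L_1[-2,2]\times L_1(\mathbb R^d)$.

Fatou's lemma for the Fourier transforms gives $[f]_\theta\le L$ on $\mathcal P$. Thus every member of $\mathcal P$ satisfies the assumptions of the theorem. Its law depends continuously on $\pi$ in total variation.

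Suppose that $\hat\theta_n-\theta=O_P(n^{-r})$ at every $\pi\in\mathcal P$. Then the closed sets

$$\mathcal E_N=\{\pi:P_\pi(|\hat\theta_n-\theta|>Nn^{-r})\le1/4\text{ for all }n\ge N\}$$

cover $\mathcal P$. By Baire's theorem, some $\mathcal E_N$ contains a neighbourhood in $\mathcal P$ of a point $(\theta,g,f)\in\mathcal P_0$.

*Step 2: two hypotheses.* Let $\epsilon=n^{-r/2}$ and $\theta'=\theta+\epsilon e_1$. Write $u=u_\theta(v)$ and $u'=u_{\theta'}(v)=u+\epsilon v_2$. Let $\omega=\epsilon^{-q}$ with $1<q<1/\nu$, and let $z>0$ be small and fixed. Put

$$b=2z^{-2}\{g(u')-g(u)\},\qquad g_1(u)=g(u)+z^2\cos\omega u,\qquad f_1=f\cdot(1+b\cos\omega u).$$

The function $b$ is $O(\epsilon)$ in every $C^k$ norm. It is chosen so that

$$F:=f_1\{g_1(u)-g(u')\}=z^2f\big\{(1-b^2/2)\cos\omega u+(b/2)\cos2\omega u\big\}$$

has no non-oscillating term.

Take $\varphi\in C_c^\infty(-1,1)$ with $\sum_j\varphi^2(\cdot-j)=1$, and independent uniform signs $\varsigma_j$. Put

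$$\zeta=\sum_j\varsigma_j\varphi(n^4\cdot-j),\qquad g_2=g+z\zeta,\qquad f_2=f_1+z^{-1}F\,\zeta(u').$$

At each point $\zeta$ has mean zero and variance one. Averaging over the signs gives

$$E_\varsigma f_2=f_1,\qquad E_\varsigma\{f_2\,g_2(u')\}=f_1g(u')+F=f_1g_1(u). \tag{A.7}$$

*Step 3: the design condition.* The factor $\cos\omega u$ passes through $\mathcal R_\theta$. Interpolation between $L_2$ and $H^1$ gives $[f_1-f]_\theta=O(\epsilon\omega^\nu)=o(1)$.

On a level set of $u'$, the phase $\omega u$ equals $\omega u'-\omega\epsilon v_2$. For smooth $G$ supported in the ball and $j=1,2$, integrating by parts $k$ times in $v_2$ gives

$$\|\mathcal R_{\theta'}(G\cos j\omega u)\|_{H^1}\le C_k\,\omega(\omega\epsilon)^{-k}\|G\|_{C^{k+1}} .$$

Here $\omega\epsilon$ is a positive power of $n$. The factor $\zeta(u')$ passes through $\mathcal R_{\theta'}$ and multiplies the $H^1$ norm by at most $Cn^4$. Hence $[f_1-f]_{\theta'}$ and $[f_2-f]_{\theta'}$ are $O(n^{-k})$ for every $k$, uniformly in the signs. In particular, $f_1$ and $f_2$ have integrals $1+O(n^{-2})$.

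Normalize $f_1$ and $f_2$. The changes in $g$ and the relative changes in $f$ are uniformly $O(z)+o(1)$. So for small $z$ and large $n$, the triple $\pi_1=(\theta,g_1,f_1)$ and all triples $\pi_2=(\theta',g_2,f_2)$ lie in $\mathcal P_0\cap\mathcal E_N$.

*Step 4: conclusion.* Under $\pi_1$, with probability $1-O(n^{-2})$ the values $u'(V_i)$ are more than $2n^{-4}$ apart. At such design points the variables $\zeta(u'(V_i))$ are independent. By (A.7), the average over signs of the likelihood under $\pi_2$ there equals the likelihood under $\pi_1$, up to a factor $1+O(n^{-1})$ from normalization. The total variation distance between the two laws of the sample therefore tends to zero.

Under the first law, $|\hat\theta_n-\theta|\le Nn^{-r}$ with probability at least $3/4$. Under the second, the same holds with $\theta'$ in place of $\theta$. These events are disjoint once $\epsilon>2Nn^{-r}$, which is a contradiction. ∎
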